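# Transfer Certificates: An Exact Criterion for Zero-Shot Prediction in Generic Protocols with One Design Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Operation-level surrogate models share modules across protocols in order to predict protocols that have never been run. The existing consistency guarantee for these models requires measurements of the target itself. We determine when terminal measurements of the source protocols suffice. We consider protocol graphs with one design variable, in which the design and every hidden state lie in $\mathbb R^n$, the measurement is scalar, and the modules are unknown generic smooth functions. We introduce transfer certificates, which are finite combinatorial objects that depend only on the protocols and on $n$. If a certificate exists, the source responses determine the target at almost every input whose hidden states are suitably covered. At such an input, small source errors are amplified by at most a constant factor. If no certificate exists, no finite amount of coverage suffices: on suitable compact design sets, two generic models agree on all sources and disagree on a ball of covered target inputs. The existence of a certificate is decidable. Under this notion of transfer, exactly $nk+2$ source protocols are needed to predict all sequences of $k$ operations between a fixed preparation and a fixed measurement.

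## 1 Introduction

A self-driving laboratory recombines a small set of operations into many protocols. Ozaki, Kaizu, and Takahashi (2026) proposed Object-Flow Machine Learning (OFML) to exploit this structure. OFML represents a protocol as a directed acyclic graph (DAG) and fits one shared module for each operation type. Only terminal outputs are observed.

The main promise of this approach is zero-shot transfer. Ozaki et al. observed transfer in experiments where the hidden inputs of the target were close to hidden inputs of the sources. Their theorem concerns a different situation, in which the target is measured infinitely often. They also pointed out that individual modules need not be identifiable. This leaves open which source protocols a laboratory must run in order to predict a given target.

Coverage of the hidden states does not settle the question. A learner can reuse an experiment only if it can recognize that two experiments passed through the same state. Equal scalar measurements are weak evidence, because different states often give the same value.

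In this work, we identify which patterns of equal measurements provide enough evidence. We assume one design variable, a common dimension $n$ for designs and states, and generic smooth modules. The modules are nonparametric and need not be invertible. Protocols may branch, merge, and repeat operations.

Our contributions are as follows.

1. We give a necessary and sufficient condition for a finite amount of coverage to guarantee zero-shot transfer on all compact design sets. The condition is decidable, and it holds exactly when $n$ is at most a critical dimension determined by the protocols.
2. When the condition holds, we prove zero-shot consistency of a correctly specified posterior mean on the interior of the covered set. We also give a predictor whose error at almost every covered input has at most the order of the source error.
3. We prove that the smallest source set that transfers to all sequences of $k$ operations, between a fixed preparation and a fixed measurement, has exactly $nk+2$ protocols.

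## 2 Related Work

**Surrogate models for composed processes.** Function networks use observations of intermediate nodes (Astudillo and Frazier, 2021). OFML removes these observations and proves consistency for protocols sampled by integrated variance reduction (IVR) (Ozaki et al., 2026). Our results concern protocols that are never sampled.

**Conditions for compositional generalization.** Sufficient support conditions are known when the rule combining the components is given (Wiedemer et al., 2023), for hypernetworks (Schug et al., 2024), and for discrete latent hierarchies (Kong et al., 2026). The closest idea is due to Chang et al. (2025). They treat two input fragments as interchangeable when the fragments give equal outputs in a prescribed number of contexts. That number is a parameter of their framework. In our continuous setting, we derive the required evidence from the state dimension and prove a converse.

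**Reconstruction from scalar observations.** Delay embeddings reconstruct the state of a dynamical system from scalar observations (Takens, 1981). Under conditions on periodic points, $n+1$ typical delays separate a set of states of full measure (Barański, Gutman, and Śpiewak, 2020). This is the precedent for our upper bound when $k=1$. Sontag (2002) bounded the number of experiments for analytic models with finitely many parameters. These results do not decide whether a given list of compositions determines another composition.

**Rigidity and counting.** Our converse uses the picture theorem of Whiteley (1989). Our strict counting inequality parallels the role of redundancy in global rigidity (Hendrickson, 1992). Counting points minus equations follows the predimension method of Hrushovski (1993). Our lower bound adapts the relation between cost and rank gradient (Gaboriau, 2000; Abért and Nikolov, 2012).

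## 3 Problem Setting

Fix $n\ge1$ and a finite set of operation types of three kinds.

- An *input type* maps a design in $\mathbb R^n$ to a state in $\mathbb R^n$.
- A *state type* maps one or more states to a state.
- A *measurement type* maps one state to a real number.

A protocol is a DAG whose parentless nodes have input types and all receive the same design $x$. Its terminal node has a measurement type, and its other nodes have state types. An operation with finitely many settings is represented by one type for each setting.

Fix $r\in\{2,3,\ldots,\infty\}$. A *model* $h=(h_\tau)$ assigns a $C^r$ module to every type. The space $\mathcal M$ of models carries the topology of $C^r$ convergence on compact sets. We write $f_p^h$ for the terminal response of protocol $p$.

**Factorization of protocols.** Write the state entering the measurement as a term $t$ in $x$. A state-valued subterm $u$ is a *cut* if every occurrence of the variable lies inside an occurrence of $u$. Any two cuts are nested, so the cuts form a chain $u_0,\ldots,u_m=t$. We call $u_0$ the *preparation*. Each $u_l$ equals $a_l(u_{l-1})$ for a term $a_l\ne z$ in one state variable $z$ whose only cuts are $z$ and itself. We call such a term a *step*.

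For example, $\mathsf M(\mathsf A(x),\mathsf B(x))$ is a preparation. The terms $\mathsf C(z)$ and $\mathsf M(z,\mathsf C(z))$ are steps. Every protocol is therefore a triple $p=(j,w,i)$ of a measurement type, a word $w=a_m\cdots a_1$ of steps, and a preparation, with
$$f_p^h=h_j\circ h_{a_m}\circ\cdots\circ h_{a_1}\circ h_i .$$

Let $S$ be a finite set of sources and $p=(j_p,w_p,i_p)$ a target. Let $\Sigma$ and $I$ be finite sets containing their steps and preparations. Protocols with preparation $i$ can be run on a compact *design set* $X_i\subset\mathbb R^n$. The *source responses* are the functions $f_s^h$, $s\in S$, restricted to their design sets.

**General position.** A *fragment* of $h$ consists of finitely many points and evaluations. A point is a design or a state, and these two sorts are kept distinct. An evaluation is an input or state type together with its arguments. Its arguments and result must be points of the fragment. Put
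$$\delta=\#\text{points}-\#\text{evaluations}.$$
A *measured fragment* also lists $m$ distinct pairs $(j,z)$ of a measurement type and one of its states. Let $c$ be the number of distinct values $h_j(z)$ on this list. The *dimension* $n\delta-(m-c)$ counts scalar unknowns minus scalar equations.

A design $x$ is *typical* if every measured fragment containing it satisfies two conditions.

- **(T1)** Its dimension is at least $n$.
- **(T2)** If its dimension is $n$, the Jacobian entries of the modules at its evaluations and measured pairs are algebraically independent over $\mathbb Q$.

A model is in *general position* if Lebesgue-almost every design is typical. Let $\mathcal G$ be the set of these models.

Call a prior on $\mathcal M$ *nondegenerate* if the module values and first derivatives at any finitely many distinct type–argument pairs have a bounded joint density, with a bound that is locally uniform in the arguments. Independent stationary Gaussian processes with positive spectral densities and $C^r$ paths are nondegenerate, because the relevant covariance matrices are continuous and positive definite. This includes squared exponential and sufficiently smooth Matérn priors.

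**Proposition 3.1 (Genericity).** *The set $\mathcal G$ is a dense $G_\delta$ subset of $\mathcal M$. It has probability one under every nondegenerate prior.*

**Coverage and transfer.** Let $F$ be the free group on $\Sigma$. Its Cayley tree has an edge $g\to ag$ labelled $a$ for each $g\in F$ and $a\in\Sigma$. A *slot* is a pair $v=(i,g)\in I\times F$. It represents a design at which preparation $i$ produces a state related by $g$ to the prepared state of the target. The target has the slot $o=(i_p,1)$.

Let $V\ni o$ be a finite set of slots. Let $T_V$ be the smallest subtree of the Cayley tree containing their group elements. An input $x\in X_{i_p}$ is *$V$-covered under $h$* if there are states $(z_g)_{g\in T_V}$ and designs $x_v\in X_i$, for $v=(i,g)\in V$, such that
$$x_o=x,\qquad h_i(x_v)=z_g,\qquad z_{ag}=h_a(z_g)\ \text{ on every edge of }T_V .$$
A larger $V$ demands more coverage. For example, suppose that all design sets equal one cube, and fix $V$ and a compact subset of its interior. This subset is $V$-covered whenever the input and state modules are sufficiently $C^1$-close to the projections onto their first arguments.

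**Definition 3.2 (Transfer).** The set $S$ *transfers to $p$ in dimension $n$* if some finite $V\ni o$ has the following property. For all compact design sets and all $h,h'\in\mathcal G$ with equal source responses, $f_p^h(x)=f_p^{h'}(x)$ at almost every $x$ that is $V$-covered under $h$.

## 4 Transfer Certificates

### 4.1 Rigidity and Forcing

A *run* is a pair of a slot $(i,g)$ and a source $(j,w,i)$ with the same preparation. Its *site* is $(j,wg)$. The site of the target is $e_p=(j_p,w_p)$. Let $N(V)$ be the set of sites of all runs with slots in $V$. The *overlap* of a family $P$ of disjoint finite sets of slots is
$$\operatorname{ov}(P)=\sum_{C\in P}|N(C)|-\Bigl|N\Bigl(\bigcup_{C\in P}C\Bigr)\Bigr| .$$
A nonempty finite set $V$ is *$n$-rigid*, or simply rigid, if
$$\operatorname{ov}(P)>n(|P|-1)\quad\text{for every partition $P$ of $V$ with }|P|\ge2. \tag{1}$$
The left side counts equalities of measurements between the parts. The right side counts the parameters available for moving the parts relative to each other.

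A *$\Sigma$-tree* is a tree with directed edges labelled by $\Sigma$, in which each vertex has at most one outgoing edge of each label. A *realization* of $V\ni o$ is a $\Sigma$-tree with vertices $(y_v)_{v\in V}$ satisfying three conditions.

- The word of every run $(v,s)$ can be followed from $y_v$, rightmost letter first.
- Runs with the same site end at the same vertex.
- The target word can be followed from $y_o$.

The set $V$ *forces* $p$ if $e_p\in N(V)$ and, in every realization, the target ends at the same vertex as the runs with site $e_p$.

**Definition 4.1 (Certificate).** A *certificate* for $(S,p,n)$ is an $n$-rigid set $V\ni o$ that forces $p$.

### 4.2 Prediction by Matching

Fix a certificate $V$ and a target input $x$. Consider tuples $(x_v)_{v\in V}$ in the design sets with $x_o=x$. The run $(v,s)$ has response $f_s^h(x_v)$. A tuple is a *matching* if two runs have equal responses exactly when they have the same site. We will show that the response at site $e_p$ is then the target response, provided that $x$ is typical.

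Suppose that estimates of the source responses are available with a known uniform error bound $\varepsilon$. Call a tuple *admissible* if the estimated responses at each site differ by at most $2\varepsilon$. Its *gap* is the smallest absolute difference between estimates at different sites, capped at one. The *matching predictor* selects an admissible tuple whose gap is at least half the supremum over admissible tuples. It returns the estimated response $\hat f_p(x)$ of a run with site $e_p$. This predictor does not fit any module.

## 5 Theoretical Analysis

All results in this section use the setting of Section 3.

### 5.1 An Exact Criterion for Zero-Shot Transfer

**Theorem 5.1 (Exact Criterion).** *The set $S$ transfers to $p$ in dimension $n$ if and only if $(S,p,n)$ has a certificate. More precisely:*

*(a) Every certificate has the property in Definition 3.2.*

*(b) Suppose that there is no certificate, and let $V\ni o$ be any finite set of slots. There are design sets, each a finite union of balls, and a ball $W\subset X_{i_p}$ with the following property. Every residual subset of $\mathcal M$ contains models $h,h'$ with equal source responses such that every $x\in W$ is $V$-covered under $h$ and satisfies $|f_p^h(x)-f_p^{h'}(x)|\ge1$.*

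A residual set is one that contains a dense $G_\delta$ set. By part (b), no stronger notion of generic models in this sense would change the criterion.

**Proof outline.** First, the states connected to a typical design form a tree (Lemma C.2). Second, coverage produces a matching, and a matching is visible in the source responses. Third, inequality (1) shows that a generic model can reproduce this matching only through equal hidden states. Forcing then gives the target value (Lemma D.1).

For the converse, we split $V$ into rigid parts. One model joins the parts in a common state space, and the other keeps them apart. Whiteley's theorem implies that both kinds of model can reproduce every small perturbation of the data within the parts. A category argument gives a generic pair with identical data.

**Corollary 5.2 (Zero-Shot Consistency).** *Let $V$ be a certificate. Let $h$ have a prior concentrated on $\mathcal G$, with $\mathbb E\sup_{X_{i_p}}|f_p^h|<\infty$. Let $(\mathcal F_t)$ be a filtration whose limit determines the source responses almost surely. Then, almost surely, $\mathbb E[f_p^h\mid\mathcal F_t]\to f_p^h$ uniformly on the interior of the set of $V$-covered inputs.*

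Under the hypotheses of the consistency theorem of Ozaki et al. (2026), running IVR on the sources alone produces such a filtration. Conversely, suppose that there is no certificate. Take the pair in Theorem 5.1(b) from $\mathcal G$ and give each model prior probability $1/2$. Source observations never change this prior, so the error on $W$ stays at least $1/2$.

**Theorem 5.3 (Stability).** *Let $V$ be a certificate and $h\in\mathcal G$. For almost every $V$-covered $x$, there are $C,\varepsilon_0>0$, depending on $h$ and $x$, such that the matching predictor satisfies*
$$|\hat f_p(x)-f_p^h(x)|\le C\varepsilon$$
*whenever the source estimates have uniform error at most $\varepsilon\le\varepsilon_0$.*

Thus every known uniform convergence rate for the sources is also a pointwise rate for the unobserved target at these inputs.

### 5.2 Critical Dimension and Number of Sources

**Theorem 5.4 (Critical Dimension).** *An algorithm takes $S$ and $p\notin S$ and returns an integer $\kappa(S,p)\ge0$ such that $S$ transfers to $p$ in dimension $n$ exactly when $n\le\kappa(S,p)$.*

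**Theorem 5.5 (Number of Sources).** *Fix a preparation $i$, a measurement type $j$, and distinct steps $a_1,\ldots,a_k$, where $k\ge1$. The smallest source set that transfers in dimension $n$ to $(j,w,i)$ for every word $w$ in these steps has exactly $nk+2$ protocols. The lower bound allows the sources to use any other preparations, steps, and measurement types.*

An optimal set uses the empty word, the words $a_l^m$ for $1\le l\le k$ and $1\le m\le n$, and one further word. This word is $a_1^{n+1}$ if $k=1$, and $a_1a_k\cdots a_2a_1$ otherwise.

## 6 Examples

**The OFML benchmark.** The transfer benchmark of Ozaki et al. has $n=1$ and fits our setting. Its sources include both $\mathsf C\to\mathsf O$ and $\mathsf D\to\mathsf O$ after each of the preparations $\mathsf A$ and $\mathsf B$. The slots $(\mathsf A,1)$ and $(\mathsf B,1)$ therefore share two sites and form a rigid set. Their vertices coincide in every realization, since otherwise the four runs would form a cycle.

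Each of the four serial targets is a source with $\mathsf A$ and $\mathsf B$ exchanged. Hence this pair of slots is a certificate for all four. Coverage means that the other preparation can produce the prepared state of the target.

Each of the three merge targets has a preparation that occurs in no source. Then $N(\{o\})$ is empty, and no certificate exists. This classification agrees with the reported experiments, where the zero-shot prediction beat the constant predictor for the serial group but not for the merge group.

**Dependence on the state dimension.** Suppose that the sources apply each of $m\ge1$ steps $\mathsf C_1,\ldots,\mathsf C_m$ separately after both $\mathsf A$ and $\mathsf B$. One more source applies $\mathsf D$ after $\mathsf A$, and the target applies $\mathsf D$ after $\mathsf B$. All use the same measurement. The same pair of slots is a certificate when $n<m$. When $n\ge m$, the slot $o$ has only $m$ sites, so separating it from any other slots violates (1). Thus $\kappa=m-1$.

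## 7 Conclusion

For generic smooth modules with one design variable and a common state dimension, certificates characterize when coverage guarantees zero-shot transfer on all compact design sets. They can be checked before any experiment is run, and they give a stable predictor and an optimal list of sources.

Several questions remain open. The converse uses disconnected design sets, so a particular design set or a particular prior may permit more transfer. We do not treat unequal state dimensions or independent continuous inputs at inner nodes. We also give no uniform bound on the stability constant and no efficient algorithm for the critical dimension.

## Overview of the Appendix

Appendices A to C develop the combinatorial and genericity tools. Appendix D proves sufficiency, consistency, and stability. Appendix E proves necessity. Appendices F and G prove Theorems 5.4 and 5.5.

## A Notation and Setup

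The overlap can be written as
$$\operatorname{ov}(P)=\sum_e\bigl(\#\{C\in P:e\in N(C)\}-1\bigr)^+ .$$
It therefore cannot decrease when the members of $P$ are enlarged. Define the *cost* of a partition as $\sum_{C\in P}(|N(C)|-n)$. Merging a subfamily $P'$ changes the cost by $n(|P'|-1)-\operatorname{ov}(P')$. A set is rigid exactly when its trivial partition is the unique partition of minimum cost.

**Lemma A.1.** *(i) The union of two intersecting rigid sets is rigid.*

*(ii) Every nonempty finite set $V$ has a partition $P$ into rigid sets such that $\operatorname{ov}(P')\le n(|P'|-1)$ for every nonempty $P'\subset P$. Every rigid subset of $V$ lies in one part.*

*Proof.* Suppose that a rigid set meets at least two parts of a partition of a superset. By (1) and monotonicity of the overlap, merging the parts that it meets strictly lowers the cost.

For (i), start with a nontrivial partition of the union. Merge the parts meeting the first set, and then those meeting the second. The result is trivial and has strictly lower cost.

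For (ii), choose a partition of minimum cost with as many parts as possible. A nonrigid part could be split without increasing the cost. No merge can lower the cost, which gives the other two claims. ∎

Write $v\sim v'$ if a rigid set contains both slots. Singletons are rigid, so Lemma A.1 makes $\sim$ an equivalence relation. Every finite subset of a class lies in a rigid subset of that class. The group $F$ acts freely on slots and sites by right multiplication. This action preserves rigidity and $\sim$.

**Lemma A.2.** *A rigid set is connected through shared sites. In a realization of a rigid set $V\ni o$, the vertices have positions in $F$ such that runs with site $(j,g)$ end at position $g$ and the target ends at position $w_p$.*

*Proof.* A partition into two parts with no shared site violates (1). In a realization, give $y_o$ position $1$ and let an edge labelled $a$ multiply the position on the left by $a$. This is well defined on a tree. Suppose that runs from $v=(i,g)$ and $v'=(i',g')$ share a site and that $y_v$ has position $g$. Their endpoints coincide and $wg=w'g'$, so $y_{v'}$ has position $g'$. Connectivity proves the claim. ∎

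We use the following published theorem. Dividing each $\ell_e$ by its last coordinate gives its usual form.

**Theorem A.3 (Whiteley, 1989).** *Let $\mathcal I$ be a finite set of pairs $(v,e)$. Let the vectors $\ell_e\in\mathbb R^n$ have algebraically independent entries. The linear forms $\ell_e\cdot u_v-c_e$, $(v,e)\in\mathcal I$, in the variables $u_v\in\mathbb R^n$ and $c_e\in\mathbb R$ are independent if and only if every nonempty $\mathcal I'\subset\mathcal I$ satisfies*
$$|\mathcal I'|\le n\,\#\{v\text{ occurring in }\mathcal I'\}+\#\{e\text{ occurring in }\mathcal I'\}-n .$$

**Lemma A.4.** *Let $V$ be rigid, and let $(\ell_e)$ have algebraically independent entries. If $\ell_e\cdot u_v=c_e$ for all $v\in V$ and $e\in N(\{v\})$, then all $u_v$ are equal.*

*Proof.* Take a maximal independent set $\mathcal I$ of these equations. Let $N'(C)$ be the set of sites paired with $C\subset V$ in $\mathcal I$, and put
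$$b(C)=\sum_{v\in C}|N'(\{v\})|-|N'(C)| .$$
The condition in Theorem A.3 is equivalent to $b(C)\le n(|C|-1)$ for every nonempty $C$. Call $C$ tight when equality holds. Singletons are tight. The function $b$ is supermodular, so intersecting tight sets have a tight union. The maximal tight sets thus form a partition $P$.

Adding an omitted pair $(v,e)$ violates the count on some set $C\ni v$. That set must be tight and satisfy $e\in N'(C)$. Hence $N'(C)=N(C)$ for every $C\in P$, and
$$n(|V|-1)\ge b(V)=n(|V|-|P|)+\operatorname{ov}(P).$$
Rigidity gives $|P|=1$. Therefore $|\mathcal I|=n|V|+|N(V)|-n$, and the solution space has dimension $n$. The solutions with all $u_v$ equal fill this space. ∎

## B Proof of Proposition 3.1

We use a covering argument in the manner of Bulinskaya (1961). Measured fragments have countably many combinatorial forms. Each form is a system with $U=n\,\#\text{points}+c$ scalar unknowns and $E=n\,\#\text{evaluations}+m$ scalar equations. Its dimension is $U-E$. The assignments that give different values to different variables of the same sort form an open set, which is a countable union of compact cubes.

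Fix such a cube $Q$ for a form with $U-E\le n$, and fix one design variable. If $U-E=n$, also fix a nonzero rational polynomial $q$ in the Jacobian entries. Otherwise put $q=0$. Let $Z(h)$ be the set of values of the design variable at solutions in $Q$ where $q$ vanishes. The atypical designs are the union of these countably many compact sets.

By compactness, every open neighborhood of $Z(h)$ contains $Z(h')$ for all $h'$ near $h$. Thus $\{h:\operatorname{vol}Z(h)<\eta\}$ is open for each $\eta>0$, and $\mathcal G$ is a $G_\delta$ set.

Let $h$ have a nondegenerate prior. Let $\Omega_L$ be the event that its $C^2$ norms on fixed balls containing all relevant arguments are at most $L$. Divide $Q$ into $O(\eta^{-U})$ cubes of side $\eta$. Suppose that $\Omega_L$ holds and one small cube contains a solution where $q$ vanishes. At its center, the $E$ module values are within $O(\eta)$ of prescribed numbers. The Jacobians are within $O(\eta)$ of a fixed compact subset of $\{q=0\}$.

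Let $\omega(\eta)$ be the volume of this last neighborhood. It is bounded, and it tends to zero if $q\ne0$. The density bound gives probability $O(\eta^E\omega(\eta))$ for each small cube. Hence
$$\mathbb E[\mathbf 1_{\Omega_L}\operatorname{vol}Z(h)]=O\bigl(\eta^{\,n-U+E}\omega(\eta)\bigr)\longrightarrow0 .$$
Letting $L\to\infty$ shows that $h\in\mathcal G$ almost surely.

Finally, let $g$ consist of independent squared exponential Gaussian processes. For fixed $h_0$ and $\eta>0$, the model $h_0+\eta g$ has a nondegenerate law. It converges to $h_0$ as $\eta\to0$, so $\mathcal G$ is dense. ∎

## C The Tree of Hidden States

A *table* is a set of designs and states together with a set of evaluations $(\tau;y_1,\ldots,y_m)\mapsto y$, with at most one result for each left side. Its fragments are its finite subtables. A point is *free* if every fragment containing it has $\delta\ge1$. Every model defines a table, and its typical designs are free by (T1).

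**Lemma C.1.** *Add to a fragment $A$ a point $y$ and the computation of a term at $y$. Let $\sigma$ be the number of new evaluations whose result lies in $A$. Then $\delta$ increases by at most $\mathbf 1\{y\notin A\}-\sigma$. It does not increase if the computation contains a point of $A$.*

*Proof.* Each new point other than $y$ is the result of a new evaluation. This gives the bound. Suppose that $y\notin A$ but the value of some subterm lies in $A$. Go upward from a leaf of that subterm, and stop at the first subterm whose value lies in $A$. Its last evaluation has an argument outside $A$, so it is new. Thus $\sigma\ge1$. ∎

The *step graph* of a table has the states as vertices. It has an edge $z\to a(z)$ labelled $a\in\Sigma$ whenever that computation is defined.

**Lemma C.2.** *A preparation maps a free design to a free state. The component of a free state in the step graph is a $\Sigma$-tree.*

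*Proof.* If one of $y$ and $t(y)$ is free, so is the other. Indeed, adding their computation to a fragment containing either one does not increase $\delta$. This proves the first claim and shows that the whole component consists of free states.

Different terms have different values at a free state $z$. Otherwise, take a counterexample of smallest total size, and consider the fragment computing both terms. Every point other than $z$ is the result of an evaluation. By minimality, either $z$ is also a result or two different evaluations have the same result. Then $\delta\le0$, a contradiction.

Next, different edges $(a,z)$ and $(a',z')$ of the component have different last evaluations. Suppose that their last evaluations agree. Let $A$ be the fragment computing $a(z)$, so $\delta(A)=1$.

- If $z'\in A$, write $z'=u(z)$. The preceding paragraph gives $a=a'(u)$ as terms. Then $u$ is a cut of $a$ other than $a$, so it is the variable. The two edges are equal.
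- If $z'\notin A$, add the computation of $a'(z')$. Freeness and Lemma C.1 give $\sigma\le1$. On each path from a leaf of $a'$ to its root, take the first subterm whose value lies in $A$. Each has a new last evaluation counted by $\sigma$. These subterms therefore have the same value and are the same term. This term is a cut of $a'$ other than the variable, so it equals $a'$. The last evaluation of $a'(z')$ is thus new, a contradiction.

Now take a finite connected subgraph with $v$ vertices and $e$ edges, and form the fragment computing its edges. It contains $e$ distinct last evaluations. Each point that is not a vertex of the subgraph is the result of a further evaluation. Thus $1\le\delta\le v-e$, and the subgraph is a tree. ∎

## D Proofs of Theorem 5.1(a), Corollary 5.2, and Theorem 5.3

**Lemma D.1.** *Let $V$ be a certificate, and let $x$ be typical for $h$.*

*(i) In every matching at $x$, runs with the same site end in the same state, and the response at $e_p$ equals $f_p^h(x)$. The measured fragment of the runs has dimension $n$.*

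*(ii) If $x$ is $V$-covered, the covering designs form a matching.*

*Proof.* (i) Join two slots if the computations of their runs share a point. Let $P$ be the partition into connected components. Adding the computations in a connected order within each part, Lemma C.1 gives $\delta\le|P|$.

Runs in different parts end in different states. Runs with different sites have different responses. Hence $m\ge\sum_{C\in P}|N(C)|$ and $c=|N(V)|$. By (T1),
$$n\le n\delta-(m-c)\le n|P|-\operatorname{ov}(P).$$
Rigidity forces $|P|=1$. It follows that $\delta=1$ and $m=c$. Thus runs with the same site end in the same state.

By Lemma A.2, all prepared states lie in the component of $h_{i_p}(x)$. This component is a $\Sigma$-tree by Lemma C.2, so it is a realization of $V$. Forcing gives the claimed response.

(ii) Consider runs from $(i,g)$ and $(i',g')$ with $wg=w'g'$. Remove the longest common left factor of $w$ and $w'$, leaving $w_1$ and $w_1'$. The paths from $g$ and $g'$ to $w_1g=w_1'g'$ together form the geodesic from $g$ to $g'$. This geodesic lies in $T_V$. Both runs therefore reach $z_{w_1g}$, and they agree afterward.

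The covering designs thus give a realization in the tree of Lemma C.2. By Lemma A.2, different sites give different measured pairs, so $m=|N(V)|$. Connectivity gives $\delta\le1$. Condition (T1) now gives $c=m$, so different sites have different responses. ∎

*Proof of Theorem 5.1(a).* Almost every $x$ is typical for both models. If $x$ is $V$-covered under $h$, Lemma D.1(ii) gives a matching for $h$. It is also a matching for $h'$, because the source responses agree. Apply Lemma D.1(i) to both models. ∎

*Proof of Corollary 5.2.* Martingale convergence in the separable Banach space $C(X_{i_p})$ gives almost sure uniform convergence to $\mathbb E[f_p^h\mid\mathcal F_\infty]$. Almost surely, the conditional law of the model given $\mathcal F_\infty$ is concentrated on models $h'\in\mathcal G$ with the true source responses. By Theorem 5.1(a) and continuity, each such $h'$ has the true target response throughout the interior of the covered set. Averaging over $h'$ proves the claim. ∎

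*Proof of Theorem 5.3.* Fix a typical covered $x$. Let $G$ map $(x_v)_{v\ne o}$ to the differences between the responses of runs with equal sites.

We first show that $DG$ is injective at every matching. By Lemma D.1(i), condition (T2) applies. The Jacobian determinant of each computed step or preparation is a rational polynomial in the module Jacobians. This polynomial equals one when every module Jacobian is the projection onto the first argument. It is therefore a nonzero polynomial, and the determinant is nonzero by (T2).

Transport tangent vectors along the tree of the runs to $h_{i_p}(x)$. A variation of $x_v$ corresponds bijectively to a vector $u_v$. It changes the response of a run at site $e$ by $\ell_e\cdot u_v$. Here $\ell_e$ is the measurement gradient at that site, multiplied by an invertible matrix that is rational in the input and state Jacobians. By (T2), the entries of the vectors $\ell_e$ are algebraically independent. For a variation in the kernel of $DG$, Lemma A.4 makes all $u_v$ equal. Since $u_o=0$, they all vanish.

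Let $\gamma>0$ be the gap of the covering tuple computed from the true responses. This tuple is admissible and has estimated gap at least $\gamma-2\varepsilon$. For $\varepsilon\le\gamma/12$, the selected tuple therefore lies in the compact set $Q$ of tuples with true gap at least $\gamma/4$. It also satisfies $\|G\|_\infty\le4\varepsilon$.

Every zero of $G$ in $Q$ is a matching. Near each such zero, injectivity bounds the distance to it by a constant times $\|G\|_\infty$. Away from these zeros, $\|G\|_\infty$ is bounded below on $Q$. By compactness, the selected tuple is within $O(\varepsilon)$ of a matching. Lemma D.1(i) and the Lipschitz continuity of the source responses complete the proof. ∎

## E Proof of Theorem 5.1(b)

### E.1 Two Base Models

**Lemma E.1.** *Every finite $\Sigma$-tree embeds in the step graph of a finite table.*

*Proof.* Start with one point and add the edges outward from a root. For an edge directed away from an existing vertex $y$, compute $a(y)$ and give each undefined evaluation a new result. For an edge directed toward $y$, create a new tail and new values for all proper subterms of $a$. Send the last evaluation to $y$.

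Every nonempty fragment continues to have $\delta\ge1$. Adding an evaluation with a new result preserves this property. In the second case, the last evaluation joins two disjoint tables with this property, so a fragment containing it has $\delta\ge1+1-1$. By Lemma C.2, the step graph is a forest.

Two edges at one vertex could have the same image only if both were incoming with the same label. The later one has a new tail, so their images differ. A locally injective map from a tree to a forest is injective. ∎

Enlarge $V$ so that every preparation has a slot. Let $P$ be its partition from Lemma A.1(ii), and let $C_o$ be the part containing $o$. Choose vectors $\ell_e$ of norm at most one with algebraically independent entries. The overlap bound in Lemma A.1(ii) gives the count in Theorem A.3. Hence the linear map
$$L\bigl((t_C),(c_e)\bigr)=(\ell_e\cdot t_C-c_e)_{C\in P,\ e\in N(C)} \tag{2}$$
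is surjective.

Let $K$ be a finite subtree of the Cayley tree that contains $T_V$, all run paths, and the target path. Attach the slot $v=(i,g)$ to the vertex $y_v=g$.

Let $K'$ be a disjoint union of realizations, one for each part. For $C\ne C_o$, use a copy of $K$. The set $C_o$ is rigid but is not a certificate. If $e_p\notin N(C_o)$, use another copy of $K$. Otherwise, use a realization that violates forcing, restricted to the union of its paths. By Lemma A.2, no run of $C_o$ measures the endpoint of the target with type $j_p$. Attach each slot to the component of its part.

Apply Lemma E.1 to $K$ and to each component of $K'$. In both tables, add a design $\xi_v$ for each slot. Compute its preparation with new intermediate states and final result $y_v$. Place the points in $\mathbb R^n$ at mutual distances at least $100$, using the same designs $\xi_v$ for both tables.

Let $\mathbb B_\rho$ be the closed ball of radius $\rho$ about zero. For every evaluation $(\tau;y_1,\ldots,y_m)\mapsto y$, prescribe
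$$h_\tau(y_1+u_1,\ldots,y_m+u_m)=y+u_1\qquad(u_l\in\mathbb B_{10}).$$
If a run with site $e=(j,g)$ ends at $y$, prescribe $h_j(y+u)=\ell_e\cdot u$ on $\mathbb B_{10}$. Around the target endpoint, set $h_{j_p}=3$ for $K'$. For $K$, set it to zero there if it is not yet prescribed. The prescribed domains of each module are disjoint compact sets, so the formulas extend smoothly. This gives models $h_0$ for $K$ and $h_0'$ for $K'$.

Put
$$X_i=\bigcup_{v=(i,g)\in V}(\xi_v+\mathbb B_1),\qquad W=\xi_o+\mathbb B_{1/2}.$$
Choose small open neighborhoods $U\ni h_0$ and $U'\ni h_0'$. The target responses of any $h\in U$ and $h'\in U'$ differ by at least one on $W$.

### E.2 An Open Data Map

Let $h$ lie in either neighborhood. In each component of its forest, choose a base vertex $y$ and set $Z_y(u)=y+u$. Composition and local inversion define maps $Z_y$ and $Y_v$ on $\mathbb B_8$ by
$$Z_{y'}=h_a\circ Z_y\ \text{ for each edge }y\xrightarrow{a}y',\qquad h_i\circ Y_v=Z_{y_v}.$$
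They are $C^1$-close to the translations by $y$ and $\xi_v$, respectively. For $h\in U$ and $x\in W$, put $u=Y_o^{-1}(x)$. The designs $Y_v(u)$ and states $Z_g(u)$ show that $x$ is $V$-covered.

Choose a slot $v_C$ in each part and put $\alpha_C=Y_{v_C}-\xi_{v_C}$. Let $y(C,e)$ be the endpoint of the runs of $C$ with site $e=(j,g)$. On $\mathbb B_7$, define
$$A_v=Y_v\circ\alpha_C^{-1}\quad(v\in C),\qquad R_{C,e}=h_j\circ Z_{y(C,e)}\circ\alpha_C^{-1}.$$
The map $A_{v_C}$ is always the translation by $\xi_{v_C}$. Restrict the other maps $A_v$ and all $R_{C,e}$ to $\mathbb B_2$. This defines continuous maps $\Phi:U\to\mathcal E$ and $\Phi':U'\to\mathcal E$ into the same space $\mathcal E$ of $C^r$ tuples. By construction, $\Phi(h_0)=\Phi'(h_0')$.

For each run $(v,s)$ with site $e$, we have $f_s^h\circ A_v=R_{C,e}$. Also $A_v(\mathbb B_2)\supset\xi_v+\mathbb B_1$. Thus $\Phi(h)=\Phi'(h')$ implies equality of the source responses.

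**Lemma E.2.** *If $U$ and $U'$ are sufficiently small, then $\Phi$ and $\Phi'$ are open maps.*

*Proof.* Fix a model and a small perturbation of its image. Apply a continuous linear extension operator (Seeley, 1964) and a cutoff. This gives perturbed maps $\tilde A_v,\tilde R_{C,e}$ on $\mathbb B_7$ that agree with the original maps outside $\mathbb B_3$. We construct a nearby model with these data.

For a model in $U'$, put $\tilde\alpha_C=\alpha_C$. Different pairs $(C,e)$ correspond to different measured pairs. We may therefore change the measurements independently so that
$$\tilde h_j\circ Z_{y(C,e)}=\tilde R_{C,e}\circ\tilde\alpha_C\quad\text{on }\mathbb B_6. \tag{3}$$

For a model in $U$, the left side of (3) depends only on $e$. Let $c_e$ be its unperturbed value. We must solve
$$\tilde R_{C,e}(\tilde\alpha_C(u))-\tilde c_e(u)=0\qquad(C\in P,\ e\in N(C),\ u\in\mathbb B_6).$$
Choose a right inverse $Q$ of (2), and write $(\tilde\alpha,\tilde c)=(\alpha,c)+Q\lambda$. The derivative of these equations with respect to $\lambda$ is uniformly close to $LQ=\mathrm{Id}$. The implicit function theorem gives a unique small $C^r$ solution $\lambda(u)$. It tends to zero in $C^r$ with the perturbation. It vanishes for $|u|\ge4$, where zero is a solution. Equation (3) again defines the new measurement modules.

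In both cases, put $\tilde Y_v=\tilde A_v\circ\tilde\alpha_C$. This is a small perturbation of $Y_v$ supported in $\mathbb B_4$. Near $\xi_v$, we replace the preparation by $Z_{y_v}\circ\tilde Y_v^{-1}$. Let $\eta$ be the required change, which is supported in $Y_v(\mathbb B_4)$.

If the preparation is a single input type, add $\eta$ to that module. Otherwise, write the preparation as $\tau(t_1,\ldots,t_m)$. The map $h_{t_1}$ is a diffeomorphism near $\xi_v+\mathbb B_8$. Add $\eta\circ h_{t_1}^{-1}$, as a function of the first argument, to $h_\tau$. Multiply this addition by cutoffs in the other arguments that equal one within distance $9$ of their centers and vanish beyond distance $10$. The change is supported in the domain of one evaluation, which no other computation in the construction uses.

The maps $Z_y$ are unchanged, and the maps $Y_v$ become $\tilde Y_v$. By (3), the new model has the prescribed data. It tends to the original model as the perturbation tends to zero. This proves openness. ∎

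### E.3 Completion of the Proof

Let $\mathcal R$ be a dense $G_\delta$ subset of $\mathcal M$. The set $\Phi(\mathcal R\cap U)$ is analytic and hence has the Baire property. Suppose that it is not residual in $\Phi(U)$. Its complement is then residual in a nonempty open set $O\subset\Phi(U)$. Since $\Phi$ is continuous and open, the preimage of this complement is residual in $\Phi^{-1}(O)$. It must meet $\mathcal R$, a contradiction.

The same argument applies to $\Phi'$. Both images of $\mathcal R$ are therefore residual in the nonempty open set $\Phi(U)\cap\Phi'(U')$. A common point gives the required models. Taking $\mathcal R=\mathcal G$ proves the necessity assertion of Theorem 5.1. ∎

## F Proof of Theorem 5.4

An $n$-rigid set is rigid for every smaller positive dimension, and forcing does not depend on $n$. If $p\notin S$, a certificate has at least two slots. Separating $o$ in (1) gives $n<|S|$. It therefore suffices to decide whether a certificate exists for a fixed $n$.

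We use two standard facts about the Cayley tree, represented as a regular tree of reduced words. Its monadic second-order (MSO) theory is decidable (Rabin, 1969). Moreover, the cardinality vectors of the tuples of finite sets satisfying a weak MSO formula form an effectively semilinear set (Thatcher and Wright, 1968; Parikh, 1966). One can therefore decide whether some such tuple satisfies a given linear inequality in its cardinalities.

**Computing the relation $\sim$.** A *link* is a pair of sources $(j,w,i)$ and $(j,w',i')$. It joins $(i,w^{-1}g)$ to $(i',w'^{-1}g)$ for every $g\in F$. A set $\mathcal L$ of links generates an equivalence relation $\sim_{\mathcal L}$ that is definable in weak MSO. Let $\mathcal L_*$ consist of the links that join $\sim$-equivalent slots. Connectivity of rigid sets and right invariance give ${\sim}={\sim_{\mathcal L_*}}$.

For $\mathcal L\subset\mathcal L_*$, consider the following test:

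> Is there a nonempty finite set whose partition $P$ into $\sim_{\mathcal L}$-classes satisfies $\operatorname{ov}(P)>n(|P|-1)$?

If ${\sim_{\mathcal L}}\ne{\sim}$, some rigid set meets two classes, so the answer is yes. Suppose that the relations agree. Enlarge each part of $P$ to a rigid subset of its class. These enlarged sets are exactly the parts given by Lemma A.1(ii) for their union. Their overlap is at most $n(|P|-1)$, so the answer is no.

The test is decidable. Its inequality involves the sizes of three finite sets: the set of sites, a set with one slot from each part, and a set with one run for each incident part–site pair. Each is coded by finitely many subsets of $F$, and these requirements are expressible in weak MSO.

Start with $\mathcal L=\emptyset$. While the answer is yes, enumerate finite rigid sets until one contains slots joined by a link outside $\mathcal L$. Add that link. There are finitely many links, so this procedure computes $\sim$.

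**Deciding forcing.** Let $\mathcal C$ be the class of $o$. It is an increasing union of rigid sets $V_m\ni o$. Forcing passes to supersets, so a certificate exists exactly when some $V_m$ forces $p$.

Restrict a realization of $V_m$ or $\mathcal C$ to the union of its paths. It is then determined by which path vertices coincide. By the proof of Lemma A.2, only vertices with the same position can coincide. Each position holds at most one path vertex for each protocol and each number of steps already performed. A realization is therefore coded by a labelling of $F$ with a fixed finite alphabet.

The required identifications, the uniqueness of outgoing labels, and the absence of cycles are expressible in MSO. Each violation is witnessed at finitely many positions. Suppose that $e_p\in N(\mathcal C)$. By compactness of the space of labellings, all sufficiently large $V_m$ have realizations violating forcing exactly when $\mathcal C$ has one.

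Thus a certificate exists exactly when $e_p\in N(\mathcal C)$ and $\mathcal C$ has no such realization. Rabin's theorem decides this sentence. ∎

## G Proof of Theorem 5.5

By Theorem 5.1, it suffices to consider certificates.

### G.1 Upper Bound

Use the sources listed after Theorem 5.5, and write $g$ for the slot $(i,g)$. If $k=1$, the slots $1$ and $a_1$ share $n+1$ sites and form a rigid set.

If $k\ge2$, put $g_0=1$ and $g_l=a_lg_{l-1}$. The slots $g_{l-1}$ and $g_l$ share the $n$ sites with group elements $a_l^mg_{l-1}$, $1\le m\le n$. The slots $g_k$ and $g_0$ share the site with group element $a_1g_k$. These $nk+1$ sites are distinct. A partition into $q\ge2$ parts separates at least $q$ consecutive pairs of the cycle $g_0,\ldots,g_k,g_0$. Its overlap is therefore at least $n(q-1)+1$, so the cycle is rigid.

Right invariance gives $g\sim a_lg$ for every $g$ and $l$. Given a target word $w$, choose a rigid set containing all its right factors, including $1$ and $w$. The run of a letter $a$ from $u$ has the same site as the run of the empty word from $au$. In every realization, the target therefore follows the vertices of these slots and ends at $y_w$. This is the endpoint at its site, so the set is a certificate.

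### G.2 Lower Bound

Suppose that every target $(j,a_l^m,i)$ has a certificate. Each certificate contains a slot $(i_s,w_s^{-1}a_l^m)$ for some source $s=(j,w_s,i_s)$. Two different values of $m$ use the same source. Right invariance then gives $o\sim(i,a_l^{m_l})$ for some $m_l\ge1$. Choose a rigid set $V$ containing $o$ and these $k$ slots.

Let $H\le F$ be generated by the elements $g^{-1}g'$ for which $(i',g)$ and $(i',g')$ lie in $V$ for some $i'$. It is free of finite rank $\rho$. Its image in $\mathbb Z^\Sigma$ has rank at least $k$, so $\rho\ge k$. The slots of $VH$ with a given preparation form at most one $H$-orbit. By the choice of generators, the translates $V\gamma$, $\gamma\in H$, have a connected intersection graph.

Free groups are residually finite. Choose a normal subgroup $H_0$ of $H$, of finite index $q$, such that different sites in $N(V)$ lie in different $H_0$-orbits. By normality, the same holds for each $N(V\gamma)$, $\gamma\in H$.

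For an $H_0$-invariant equivalence relation on $VH$, define
$$\Psi=\sum_{e\in N(VH)/H_0}\bigl(\#\{\text{classes having a run with site }e\}-1\bigr)\ge0 .$$
Each source has at most $q$ orbits of runs, and there are at least $q$ orbits of sites. For the equality relation, this gives $\Psi\le q(|S|-1)$.

Start with equality, and let $\gamma_1,\ldots,\gamma_q$ represent the cosets of $H_0$. At stage $t$, collapse each translate $V\gamma_t\eta$, $\eta\in H_0$, into one class. Let $r_t$ be the number of classes meeting $V\gamma_t$ just before this stage.

The sites of $V\gamma_t$ contribute to different summands of $\Psi$. Thus $\Psi$ falls by at least the overlap of the induced partition of $V\gamma_t$. By rigidity, this overlap is at least $n(r_t-1)$, with strict inequality if $r_t\ge2$. Since $r_1=|V|\ge2$, we obtain
$$q(|S|-1)>nE,\qquad E:=\sum_{t=1}^q(r_t-1). \tag{4}$$

The final relation has one class. Stage $t$ can be carried out by identifying the $H_0$-translates of $r_t-1$ pairs. Using all these translated pairs as oriented edges gives a connected graph on $VH$ with a free $H_0$-action. Its quotient has $E$ edges and at least $q$ vertices. The fundamental group of the quotient has rank at most $E-q+1$ and maps onto $H_0$.

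Schreier's formula gives $\operatorname{rank}H_0=1+q(\rho-1)$. Hence $E\ge q\rho\ge qk$. Substituting in (4) gives $|S|-1>nk$, that is, $|S|\ge nk+2$. ∎
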